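# A Two-Point Proof of the Lyapunov Theorem for Momentum Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson, Recht and Jordan showed that a family of Lyapunov functions certifies the convergence of momentum methods in continuous and discrete time, and that these certificates are equivalent to estimate sequences. We derive their result from one identity, which compares the Lyapunov function at two arbitrary states. The identity is proved by noting that a certain function is affine and reading off its slope and one value. It replaces the separate computations for flows and algorithms, for convex and strongly convex objectives, and for smooth and nonsmooth objectives. Neither the objective nor the Bregman divergence is differentiated along a trajectory, so directional subgradients are no longer needed.

## 1 Introduction

Convergence rates for momentum methods are usually certified in one of two ways. Nesterov's *estimate sequences* [11], in the general form given by Baes [1], accumulate lower models of the objective. *Lyapunov functions* attach a decreasing quantity to the state of an algorithm or of a differential equation [13, 16].

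Wilson, Recht and Jordan [17] joined the two approaches. Their main result is spread over several statements:

- the Lyapunov property in continuous time (Propositions 2, 3 and 13);
- its discrete counterpart (Propositions 4, 5, 9, 10, 12 and 14);
- the equivalence with estimate sequences (Section 4).

The only statement they label a theorem, Theorem 19, extends the first item to nonsmooth composite objectives. We prove all of these. Two constants need correction, as explained in Section 4 and Appendix A.

Later work has shortened parts of the argument. Diakonikolas and Orecchia [6] differentiate an approximate duality gap and then compute discretization errors. Gutman and Peña [7] obtain many discrete rates from one perturbed Fenchel identity. Kim and Yang [9] merge the convex and strongly convex flows, and He and Fang [8] develop parallel continuous and discrete analyses of both regimes. Ushiyama, Sato and Matsuo [15] carry continuous proofs to discrete time through a weak chain rule. The passage between potentials and estimate sequences is also treated in [5]. For nonsmooth flows, the usual tools are directional subgradients [13, 17], the chain rule for convex functions [2], and Moreau–Yosida regularization [10].

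We instead compare two states without assuming any relation between them. In the simplest case $E=A(f(y)-f(x))+D_h(x,z)$. For any states $(A,y,z)$ and $(A',y',z')$ with $A'\ge A\ge0$, and any $g\in\partial f(y')$, we show that

$$
\Delta E\le\big\langle g,\ \Delta(Ay)-\Delta A\,z'\big\rangle+\big\langle \Delta\nabla h(z)+\Delta A\,g,\ z'-x\big\rangle .
$$

The two expressions containing $\Delta$ on the right are the residuals of an implicit Euler step. They vanish for the implicit algorithm, and they are $o(t-s)$ between times $s<t$ of the flow. Thus one inequality proves both results. The identity behind it is also the recursion that defines an estimate sequence.

The ingredients have precedents. The cancellation in Lemma 2 is the one behind Nesterov's canonical form for estimate functions [11, Lemma 2.2.3] and the three-point identity [3]. Its tangent-plane step appears, with zero residual, in [4, 12, 17]. The weight $b+\mu A$ used below follows [9]. Bounding a backward difference by a subgradient is a step in the proof of the chain rule in [2]. Our contribution is to keep the residuals, so that a single comparison proves the whole theorem.

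## 2 A Two-Point View of Momentum Methods

**Problem setting.** We minimize $f=\varphi+\psi$ over a closed convex set $\mathcal X\subseteq\mathbb R^d$. Here $\varphi:\mathcal X\to\mathbb R$ is continuous and convex, and $\psi:\mathbb R^d\to\mathbb R$ is convex. Let $h:\mathcal X\to\mathbb R$ be convex and continuously differentiable, with Bregman divergence

$$D_h(x,z)=h(x)-h(z)-\langle\nabla h(z),x-z\rangle\ge0 .$$

Fix constants $b,\mu\ge0$. We write $g\in\partial_\mu\varphi(q)$ and $v\in\partial\psi(z)$ when, respectively, for all $x\in\mathcal X$,

$$
\varphi(x)\ge\varphi(q)+\langle g,x-q\rangle+\mu D_h(x,q),\qquad \psi(x)\ge\psi(z)+\langle v,x-z\rangle. \tag{1}
$$

For $g=\nabla\varphi(q)$, the first inequality is $\mu$-uniform convexity with respect to $h$. Since $\psi$ is finite and convex, it is continuous and has a subgradient at every point.

A *state* is a triple $(A,y,z)$ with $A\ge0$ and $y,z\in\mathcal X$. Its Lyapunov function is

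$$
E(x)=A\big(f(y)-f(x)\big)+B\,D_h(x,z),\qquad B=b+\mu A. \tag{2}
$$

The three Lyapunov functions of [17] are the cases $(b,\mu)=(1,0)$; $b=0<\mu$; and $b=\mu=0$. In each case a bound $E(x)\le C$ gives the rate $f(y)-f(x)\le C/A$.

Given a second state $(A',y',z')$, let $\Delta$ denote the primed value minus the unprimed one, and put $a=\Delta A$. Any choice of $q\in\mathcal X$, $g\in\partial_\mu\varphi(q)$ and $v\in\partial\psi(z')$ defines a *lower model* and an *error*:

$$
m(x)=\varphi(q)+\langle g,x-q\rangle+\mu D_h(x,q)+\psi(z')+\langle v,x-z'\rangle\ \le\ f(x), \tag{3}
$$

$$
\varepsilon=A'f(y')-Af(y)-a\,m(z')-B\,D_h(z',z). \tag{4}
$$

### 2.1 The dynamics and the main theorem

In continuous time, the state $(A_t,X_t,Z_t)$ follows

$$
A_t\dot X_t=r_t(Z_t-X_t),\qquad \frac{d}{dt}\big(B_t\nabla h(Z_t)\big)=\mu\dot A_t\nabla h(X_t)-r_t(g_t+v_t), \tag{5}
$$

where $g_t\in\partial_\mu\varphi(X_t)$, $v_t\in\partial\psi(Z_t)$ and $0\le\dot A_t\le r_t$. A *solution* is a continuous curve of states on $[0,T)$ for which the displayed derivatives exist and (5) holds on $(0,T)$.

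To recover [17], set $A_t=e^{\beta_t}$ and $r_t=e^{\alpha_t+\beta_t}$. Then $\dot A_t\le r_t$ is the ideal scaling condition $\dot\beta_t\le e^{\alpha_t}$. For $\psi=0$ and $v_t=0$, the choices $(b,\mu)=(1,0)$ and $b=0<\mu$ give the Euler–Lagrange equations of the first and second Bregman Lagrangians. A general $\psi$ gives their proximal versions.

In discrete time, consecutive states satisfy $a>0$ and

$$
\Delta\big(B\nabla h(z)\big)=a\big(\mu\nabla h(q)-g-v\big). \tag{6}
$$

The points $q$ and $y'$ are left free. We write $a_k,m_k,\varepsilon_k$ for the quantities attached to the step from $k$ to $k+1$. The *implicit Euler scheme* is the case $q=y'$ and $\Delta(Ay)=az'$.

Nesterov's defining inequality for an estimate sequence $(\Phi_t)$, with $t$ continuous or discrete, is

$$
\Phi_t\le\Big(1-\frac{A_0}{A_t}\Big)f+\frac{A_0}{A_t}\Phi_0 . \tag{7}
$$

The standard construction [1] is the recursion

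$$
A_{k+1}\Phi_{k+1}=A_k\Phi_k+a_kf_k,\qquad f_k\le f. \tag{8}
$$

Relations between functions are understood on all of $\mathcal X$. Both techniques require $A_t\to\infty$ to give convergence, and this condition plays no part in comparing them.

**Theorem 1.**

**(a)** *Along every solution of (5), $E_t(x)$ is nonincreasing in $t$ when $x$ minimizes $f$. If $r_t=\dot A_t$ throughout, this holds for every $x\in\mathcal X$.*

**(b)** *Along every sequence satisfying (6), $E_{k+1}-E_k\le\varepsilon_k$. For the implicit Euler scheme, $\varepsilon_k\le0$.*

**(c)** *Let $(A_t,y_t,z_t)$ be states in continuous or discrete time with $A_t>0$. Let $e_t$ be real numbers with $e_0=0$, and set*

$$\Phi_t=f(y_t)+\frac{B_t}{A_t}D_h(\cdot,z_t)-\frac{e_t}{A_t},\qquad\text{so that}\qquad f(y_t)=\min\Phi_t+\frac{e_t}{A_t}.$$

*Then (7) holds if and only if $E_t\le E_0+e_t$. In discrete time, (8) holds for some $f_k\le f$ if and only if $E_{k+1}-E_k\le e_{k+1}-e_k$. Along (6), the choice $e_k=\sum_{i<k}\varepsilon_i$ gives $f_k=m_k$.*

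### 2.2 Comparing two states

**Lemma 2.** *Take any two states with $a\ge0$, and any $q,g,v$ as in (3). Let*

$$\rho=\Delta\big(B\nabla h(z)\big)-a\big(\mu\nabla h(q)-g-v\big)$$

*be the residual of (6). Then, for all $x\in\mathcal X$,*

$$
\Delta E(x)=a\big(m(x)-f(x)\big)+\varepsilon-\langle\rho,x-z'\rangle. \tag{9}
$$

*If $q=y'$, then for every $w\in\partial\psi(y')$,*

$$
\varepsilon\le\big\langle g+w,\ \Delta(Ay)-az'\big\rangle. \tag{10}
$$

*Proof.* By (2),

$$\Delta E-a(m-f)=\Delta\big(Af(y)\big)+B'D_h(\cdot,z')-B\,D_h(\cdot,z)-a\,m .$$

On the right, $h(\cdot)$ has coefficient $B'-B-\mu a=0$, so the function is affine. Its slope is $-\rho$ and its value at $z'$ is $\varepsilon$. This is (9).

For (10), let $\ell=f(y')+\langle g+w,\cdot-y'\rangle$. By (1), $\ell(y)\le f(y)$ and $\ell(z')\le m(z')$. Therefore

$$\varepsilon\le A'\ell(y')-A\ell(y)-a\ell(z')=\langle g+w,\ A'y'-Ay-az'\rangle. \qquad\blacksquare$$

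### 2.3 The Lyapunov property in continuous time

*Proof of Theorem 1(a).* Fix $t\in(0,T)$ and $w\in\partial\psi(X_t)$, and put $\kappa=r_t-\dot A_t\ge0$. Apply Lemma 2 to the states at times $s<t$, with $q=X_t$, $g=g_t$ and $v=v_t$. As $s\uparrow t$, the dynamics (5) give

$$
\frac{\Delta(AX)-aZ_t}{t-s}\to\kappa(Z_t-X_t),\qquad \frac{\rho}{t-s}\to-\kappa(g+v).
$$

Hence

$$
\begin{aligned}
\limsup_{s\uparrow t}\frac{E_t(x)-E_s(x)}{t-s}
&\le\kappa\big[\langle g,x-X_t\rangle+\langle w,Z_t-X_t\rangle+\langle v,x-Z_t\rangle\big]\\
&\le\kappa\big(f(x)-f(X_t)\big).
\end{aligned} \tag{11}
$$

The first inequality uses (9), (10) and $m\le f$. The second applies (1) to each term. The final bound is nonpositive if $x$ is a minimizer or if $\kappa=0$.

We finish with the classical argument for Dini derivatives. Suppose $E_{t_1}(x)>E_{t_0}(x)$ with $t_0<t_1$. For small $\eta>0$, the continuous function $E_t(x)-\eta t$ attains its maximum over $[t_0,t_1]$ at some $t>t_0$. At that time the quotient in (11) is at least $\eta$ for all $s\in[t_0,t)$, a contradiction. $\blacksquare$

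This proves Propositions 2 and 3 of [17], and their composite versions, Propositions 17 and 21. The Frank–Wolfe flow of Proposition 13 is the case $b=\mu=0$, $\psi=0$, $r_t=\dot A_t$ and $v_t=-g_t$. Indeed, $-g_t\in\partial\psi(Z_t)$ then says that $Z_t$ minimizes $\langle g_t,\cdot\rangle$ over $\mathcal X$. In this case $Z_t$ does not occur in $E_t$, so it need not be continuous.

## 3 Discrete-Time Analysis

*Proof of Theorem 1(b).* Equation (6) says that $\rho=0$, so (9) and $m\le f$ give $\Delta E\le\varepsilon$. For the implicit scheme, the right side of (10) is zero. $\blacksquare$

This covers the implicit Euler equations in Propositions 4 and 9 of [17].

**Explicit methods.** The error bounds for the other algorithms are estimates of the single number (4). Put

$$\tau=a/A',\qquad \hat y=(1-\tau)y+\tau z',\qquad \ell=\varphi(q)+\langle g,\cdot-q\rangle .$$

Assume that $\psi=0$ or $y'=\hat y$. In either case, the terms of (4) containing $\psi$ have a nonpositive sum. Using $\varphi(y)\ge\ell(y)+\mu D_h(y,q)$ and $A\ell(y)+a\ell(z')=A'\ell(\hat y)$, we get

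$$
\varepsilon\le A'\big(\varphi(y')-\ell(\hat y)\big)-R,\qquad R=B\,D_h(z',z)+\mu a\,D_h(z',q)+\mu A\,D_h(y,q). \tag{12}
$$

**Proposition 3.** *Let $\psi=0$, and consider a step satisfying (6).*

**(i)** *Suppose $B>0$ and $D_h(z',z)\ge\frac\sigma p\|z'-z\|^p$, where $\sigma>0$ and $p\ge2$. With $\bar x=(1-\tau)y+\tau z$,*

$$\varepsilon\le A'\big(f(y')-\ell(\bar x)\big)+\tfrac{p-1}{p}(\sigma B)^{-\frac1{p-1}}\big(a\|g\|\big)^{\frac p{p-1}}.$$

**(ii)** *Suppose $b=0<\mu$, $h=\frac12\|\cdot\|^2$, $v=0$ and $q=(y+\tau z)/(1+\tau)$. Then*

$$\frac{\varepsilon}{A'}\le f(y')-f(q)+\frac{\tau^2}{2\mu}\|g\|^2+\Big(\frac{\mu\tau}{2}-\frac{\mu}{2\tau}\Big)\|y-q\|^2 .$$

**(iii)** *Suppose $q=y$, $g=\nabla f(y)$, $y'=\hat y$, and $\nabla f$ is $\nu$-Hölder with constant $L$. Then*

$$\varepsilon\le\frac{LA'\tau^{1+\nu}}{1+\nu}\|z'-y\|^{1+\nu}.$$

*Proof.* (i) We have $A'\ell(\hat y)=A'\ell(\bar x)+a\langle g,z'-z\rangle$ and $R\ge\frac{\sigma B}{p}\|z'-z\|^p$. Substitute in (12) and apply Young's inequality.

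(ii) Let $u=z'-(1-\tau)z-\tau q$. The choice of $q$ gives $\tau(z-q)=q-y$. Together with

$$(1-\tau)\|z'-z\|^2+\tau\|z'-q\|^2=\|u\|^2+\tau(1-\tau)\|z-q\|^2,$$

this yields

$$
\hat y=q+\tau u,\qquad R=\frac{\mu A'}2\Big(\|u\|^2+\frac{1-\tau^2}{\tau}\|y-q\|^2\Big). \tag{13}
$$

By (6), $u=-\tau g/\mu$. Substitute in (12).

(iii) Use $f(\hat y)-\ell(\hat y)\le\frac L{1+\nu}\|\hat y-y\|^{1+\nu}$ and $R\ge0$ in (12). $\blacksquare$

**Accelerated methods.** In (i), the difference $f(y')-\ell(\bar x)$ equals $f(y')-f(\bar x)$ when $q=\bar x$, and equals $\langle g,y'-\bar x\rangle$ when $q=y'$. With $(b,\mu)=(1,0)$, these are the two bounds of [17, Proposition 5]. Part (ii) implies the Euclidean bound of [17, Proposition 10], which has the larger term $L\tau/2$ in place of $\mu\tau/2$. Appendix A treats general $h$.

For an $L$-smooth $f$ on $\mathbb R^d$, the gradient step $y'=q-g/L$ gives $f(y')-f(q)\le-\|g\|^2/(2L)$. The familiar rates follow:

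- In (i), with $p=2$, $q=\bar x$ and $B=1$, we have $\varepsilon\le0$ when $La^2\le\sigma A'$. This permits $A_k=\sigma(k+1)(k+2)/(4L)$.
- In (ii), we have $\varepsilon\le0$ when $\tau\le\sqrt{\mu/L}$. This permits $A_k=(1-\tau)^{-k}$ for any such $\tau\in(0,1)$.

**Quasi-monotone methods.** Taking $y'=q=\bar x$ and $p=2$ in (i) gives $\varepsilon\le a^2\|g\|^2/(2\sigma B)$. The case $B=1$ is the convex bound of [17], and the case $B=\mu A$ is its Proposition 12.

**Frank–Wolfe algorithm.** Let $b=\mu=0$, and let $z'$ minimize $\langle g,\cdot\rangle$ over $\mathcal X$. Then (6) holds with $v=-g$, and (iii) is [17, Proposition 14].

## 4 Estimate Sequences

*Proof of Theorem 1(c).* By definition, $A_t(\Phi_t-f)=E_t-e_t$. Inequality (7) says that this function is at most its initial value. Recursion (8) says that its increment has the form $a_k(f_k-f)$ with $f_k\le f$, which means that the increment is nonpositive. Finally, if $\rho=0$ and $e_{k+1}-e_k=\varepsilon_k$, then (9) identifies the increment as $a_k(m_k-f)$. $\blacksquare$

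Parts (a) and (c), with $e_t=0$, give a continuous-time estimate sequence for every flow with $r_t=\dot A_t$. Parts (b) and (c), with the bounds of Section 3 as the increments of $e_k$, give the estimate sequences for the four algorithms in [17, Table 1].

Identity (9) also shows that the two techniques track the same number. When $\psi=0$ and $v=0$, the model $m_k$ touches $f$ at $q$, so

$$\varepsilon_k=\max_{x\in\mathcal X}\big(E_{k+1}(x)-E_k(x)\big).$$

By (c), this is the increment of Nesterov's gap $A_k(f(y_k)-\min\Phi_k)$ for the sequence built from the models $m_k$.

For accelerated gradient descent, [17] writes (8) with both $e_k=0$ and $f_k=m_k$. That equality holds only up to the constant $\varepsilon_k$, which need not vanish. For example, take $f=h=x^2/2$ and $(b,\mu)=(1,0)$. The step from $(1,1,1)$ to $(2,0,0)$ with $q=1$ has $\varepsilon=-1/2$. The exact choice for $e_k=0$ is $f_k=m_k+\varepsilon_k/a_k$. This still lies below $f$, because $\varepsilon_k\le0$.

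## 5 Further Consequences

**Nonsmooth dynamics.** No smoothness of $f$ was used in Theorem 1.

**Corollary 4.** *Let $\varphi,\psi$ be convex on $\mathcal X=\mathbb R^d$ and let $p>0$. Suppose that $X,Z$ are continuous on $[0,T)$ and satisfy, on $(0,T)$,*

$$Z_t=X_t+\frac tp\dot X_t,\qquad \frac d{dt}\nabla h(Z_t)\in-pt^{p-1}\big(\partial\varphi(X_t)+\partial\psi(Z_t)\big).$$

*Then $f(X_t)-f(x)\le D_h(x,Z_0)/t^p$ for all $x$ and all $t\in(0,T)$.*

*Proof.* Apply Theorem 1(a) with $(b,\mu)=(1,0)$, $A_t=t^p$ and $r_t=\dot A_t$. $\blacksquare$

Theorem 19 of [17] is the case in which the selected subgradients are directional subgradients.

A trajectory may lose differentiability when it crosses a kink of $f$. The corollary remains true if the equations hold only almost everywhere, provided $X$ and $\nabla h(Z)$ are locally absolutely continuous on $(0,T)$. In that case $f(X_t)$ is locally absolutely continuous, since $f$ is locally Lipschitz. So is $D_h(x,Z_t)$, since for all $z,z'$,

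$$D_h(x,z')-D_h(x,z)\le\langle\nabla h(z')-\nabla h(z),z'-x\rangle .$$

Then (11) gives $\dot E_t\le0$ almost everywhere, which suffices. This also covers solutions in the sense of right derivatives. Those derivatives are locally bounded on $(0,T)$, so $X$ and $\nabla h(Z)$ are locally Lipschitz there.

**Proximal methods.** Let $\varphi$ be $L$-smooth, let $g=\nabla\varphi(q)$, and use Tseng's update $y'=\hat y$ [14]. Then (12) gives $\varepsilon\le\frac{LA'}2\|\hat y-q\|^2-R$ for every $\psi$.

If $(b,\mu)=(1,0)$, $q=\bar x$ and $h$ is $\sigma$-strongly convex, this is at most $\frac12(La^2/A'-\sigma)\|z'-z\|^2$. If $b$, $h$ and $q$ are as in Proposition 3(ii), then by (13) it is at most $\frac{A'}2(L\tau^2-\mu)\|u\|^2$. Both accelerated rates of Section 3 therefore hold for composite objectives.

## 6 Discussion

The earlier routes to the full theorem that we know combine four arguments: a differentiation along the flow, a device for nonsmooth objectives, a discrete one-step computation, and an identification of the estimate functions. Here all four come from Lemma 2. The proof of Theorem 1 uses the subgradient inequality and the fact that a continuous function attains its maximum on a compact interval. It needs no convex conjugates, directional derivatives or smoothing. It also does not assume that $h$ is strictly convex or that $Z_t$ is differentiable.

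The saving is in the theorem as a whole and in its nonsmooth part. For a single smooth convex flow, the known differentiation [6, 16] already takes only a few lines, and we do not claim to shorten it. We have not revisited the Lagrangian derivation of the flows, the progress bounds for higher-order steps, or the stochastic extensions in [17]. The equivalence does not depend on them.

## A The Strongly Convex Step for General $h$

Keep the assumptions of Proposition 3(ii), but let $h$ be any $\sigma$-strongly convex function. Let $f$ be $L$-smooth and $g=\nabla f(q)$. Evaluating (9) at $x=z$ and using $\tau(z-q)=q-y$ gives

$$\frac\varepsilon{A'}=f(y')-f(q)+\tau\langle g,y-q\rangle-(1-\tau)D_f(y,q)-\mu\tau D_h(z,q)+\mu D_h(z,z').$$

The assumptions give

$$\frac{\mu\sigma}2\|y-q\|^2\le D_f(y,q)\le\frac L2\|y-q\|^2,\qquad \tau D_h(z,q)\ge\frac\sigma{2\tau}\|y-q\|^2 .$$

By Young's inequality,

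$$D_h(z,z')=\langle\Delta\nabla h(z),z'-z\rangle-D_h(z',z)\le\frac1{2\sigma}\|\Delta\nabla h(z)\|^2 .$$

Therefore

$$\frac\varepsilon{A'}\le f(y')-f(q)+\tau\langle g,y-q\rangle+\Big(\frac{L\tau}2-\frac{\mu\sigma}{2\tau}-\frac{\mu\sigma}2\Big)\|y-q\|^2+\frac\mu{2\sigma}\|\Delta\nabla h(z)\|^2 .$$

This is the general bound of [17, Proposition 10], except that the last coefficient is printed there as $\mu\sigma/2$. The coefficient $\mu/(2\sigma)$ cannot be lowered. Indeed, for $h=\frac\sigma2\|\cdot\|^2$, $f=\mu h$ and $y=z=y'\neq0$, the bound is an equality and $\Delta E=\varepsilon$.
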